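# Separating Beliefs from Preferences in Noisy Perishable Inventory Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

A kitchen manager who overproduces may misjudge demand or may overweight stockouts. In the newsvendor model her orders cannot tell these explanations apart. We give conditions under which they can when the product keeps for three or more periods. The manager runs a first-in-first-out system, minimizes subjective expected cost, takes the age of her stock into account, and receives a private shock each period. Under smoothness and monotonicity conditions, and when her orders range over all positive quantities, an explicit formula recovers a fixed demand belief from her order distribution. It needs no knowledge of her costs, her valuation of the future, or the law of the shock. Under a tail condition it also recovers the shape of a forecast that changes daily, on the range where she orders. Three periods is the exact threshold in this class: with a shelf life of two, every positive, bounded, smooth demand density fits the same orders. We also study a manager who solves the classical discounted problem with a shelf life of at least three and a stockout cost distributed smoothly over a short interval, however short. Her orders at all stock states determine her discount factor, her costs up to a common unit, and her belief up to her highest newsvendor level. These are identification results, and we give no finite-sample rates.

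## 1 Introduction

Production in commercial kitchens is usually planned by people, and their errors become waste and lost sales. Nu, Qi, Girotra and Belavina [1] propose a detective assistant that watches a manager and names the bias behind her orders. It is a classifier trained on simulated managers. It reaches about 75% accuracy, and it lowers costs in an experiment with a product that keeps for three periods. This raises a basic question: do orders contain enough information to say why a manager errs?

The main ambiguity is between beliefs and preferences. A manager who expects too much demand needs a better forecast, while one who dreads stockouts needs different incentives. The newsvendor order $F^{-1}(p/(p+h))$ confounds the two. The ordering pattern documented in [2] has accordingly been explained both by psychological costs [3] and by overconfident beliefs [4]. Structural estimation recovers costs by assuming that the decision maker knows the true distribution [5].

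The same obstacle is well known in the analysis of choice data [6][7][8]; see [9] for a recent survey. The closest positive results fix part of the answer in advance. An, Hu and Xiao [10] identify subjective transition probabilities in dynamic discrete choice, but in the stationary case some beliefs must be known or correct. Reddy, Dragan and Levine [11] learn beliefs from tasks with known rewards. Abbring and Daljord [12] study identification of the discount factor under correct beliefs.

Perishability supplies the missing information. Suppose that $s$ units expire today and $t$ units expire tomorrow, and hold the stocking level fixed. The boundary between these two batches matters only if today's demand is below $s$. The boundary between the second batch and the new order matters only if demand is below $s+t$. Comparing the manager's responses to the two boundaries therefore compares two of her subjective probabilities. Her attitude to shortages and leftovers depends on the stocking level and cancels. The comparison needs three batches. Our contributions are the following.

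**Recovering beliefs under unknown preferences.** For shelf life $m\ge3$, under the regularity and full-support conditions (A1)–(A4) below, Theorem 1 gives a formula for the manager's belief. Her costs may be nonlinear and random, and she need not plan optimally. No part of her belief is assumed to be correct.

**A sharp threshold.** Under the same conditions with $m=2$, every positive, bounded, smooth belief density explains the same orders (Theorem 2). Requiring the manager to satisfy a Bellman equation does not restore identification.

**A full diagnosis in the classical model.** Let $m\ge3$ and let the manager optimize with linear costs and a random stockout cost, subject to the cost condition (4). Her orders at all states then determine her discount factor, her cost ratios, and her belief on the relevant range (Theorem 3). The randomness may be arbitrarily small, and its law is unknown.

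**Consistent bias detection.** For $m\ge3$, fixed beliefs, full-support orders and demand, and recurring stockouts, one long log suffices to classify beliefs within a countable library of managers (Corollary 1). No uncensored demand is needed.

Several tools are borrowed. Reading an unobserved type from a conditional rank, and taking ratios of derivatives, follow Matzkin [13]. Stock age acts as an exclusion restriction in the spirit of [7][12]. The sign pattern of the value function's Hessian goes back to Nahmias [14] and Fries [15], and is a form of $L^\natural$-convexity [16][17]. Condition (4) resembles the conditions for optimality of first-in-first-out issuing in [18].

## 2 Diagnosing a Human Decision Maker

**Perishable inventory with a human manager.** The product keeps for $m\ge2$ periods, and we put $n=m-1$. Delivery is immediate, the oldest units are sold first, and unmet demand is lost. The state is $x=(x_1,\dots,x_n)$, where $x_i$ is the stock with at most $i$ periods of life left. The manager raises total stock to $y\ge x_n$. Writing $x_m=y$, the state after demand $D$ is
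$$x_i'=\big(x_{i+1}-\max\{D,x_1\}\big)^+,\qquad i=1,\dots,n.$$

Each period she privately draws an independent type $\sigma$, normalized to be uniform on $(0,1)$. She believes that today's demand has distribution $F_\sigma$ with density $f_\sigma$, and she chooses the level $y=Y_\sigma(x)$ that minimizes
$$L_\sigma(y)+\mathbb E_\sigma W(x').\tag{1}$$
Here $L_\sigma(y)$ is the expectation of an unspecified disutility of the level and the demand. It can express stockout aversion, regret, or attachment to a target level. A cost of today's outdating $(x_1-D)^+$ may be added, since it does not depend on $y$. The function $W$ is her valuation of tomorrow's state and need not solve a Bellman equation. Her belief is *steady* if $F_\sigma=F$ for all $\sigma$.

The analyst observes only
$$P(x,y)=\mathbb P\big(Y_\sigma(x)\le y\big).$$
Write $\ell_\sigma=L_\sigma'$ and $\eta_\sigma=f_\sigma/F_\sigma$, and let $\Gamma_\sigma(x,y)$ be the derivative of (1) in $y$.

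For $m\ge3$, let $(s,t,q)$ denote the state $x=(s,s+t,\dots,s+t)$ together with the level $y=s+t+q$. Thus $s$ units expire today, $t$ expire tomorrow, and $q$ are ordered. The marginal future cost of the youngest stock is
$$U(t,q)=\frac{\partial W}{\partial x_n}(t,\dots,t,t+q).$$
The following assumptions are imposed at levels below a ceiling $B\le\infty$ that the manager never reaches.

- **(A1) Smoothness.** $f_\sigma(d)$ is positive and $C^1$ on $(0,1)\times[0,\infty)$, $\ell_\sigma(y)$ is jointly continuous, and $W$ is $C^1$.
- **(A2) Higher types order more.** $P$ is continuous on $\{y\ge x_n\}$. For $y>x_n$, $\Gamma_\sigma(x,y)$ has the sign of $P(x,y)-\sigma$. At each such zero with $x_1>0$, $\ell$ is $C^1$ near $(\sigma,y)$ and $\partial_\sigma\Gamma\ne0$.
- **(A3) Age matters.** For $m\ge3$, $U$ is $C^1$ on $\{t\ge0,q>0\}$, and $0<U_t<U_q$ for $t,q>0$. For $m=2$, $W''$ is continuous and positive on $(0,B)$.
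- **(A4) Wide variation.** $B=\infty$, $P(x,\cdot)$ is strictly increasing on $[x_n,\infty)$, and $\liminf_{s\to\infty}\sup_\sigma\eta_\sigma(s)=0$.

Assumption (A3) says that stock on hand makes a further young unit more costly, and that young stock does so more than old stock. The tail condition in (A4) is automatic for steady beliefs, because $\int_1^\infty\eta<\infty$. It also holds when every $f_\sigma$ is nonincreasing, because then $\eta_\sigma(s)\le1/s$. Proposition 1 derives the assumptions from primitives for optimizing managers.

### 2.1 Unknown Preferences: The Threshold at Three Periods

Define the observable ratio of partial derivatives
$$M(s,t,q)=\frac{P_t-P_q}{P_s-P_t}.$$

**Theorem 1 (Belief Recovery).** *Let $m\ge3$ and consider managers satisfying (A1)–(A4).*

*(a) Fix $q>0$. For every sufficiently small $s_1>0$, the limit*
$$\rho(s)=\lim_{t\downarrow0}\frac{M(s,t,q)-M(1,t,q)}{M(s_1,t,q)-M(1,t,q)}\tag{2}$$
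*exists for all $s>0$, and*
$$\frac{f_\sigma(s)}{F_\sigma(s)}=\frac{\rho(s)-\inf\rho}{\lim_{u\downarrow0}u\rho(u)}\qquad\text{at }\sigma=P(s,0,q).\tag{3}$$
*Hence, if type $\sigma$ places a positive order in every state $(s,\dots,s)$ with $s<b$, then $P$ determines $F_\sigma(s)/F_\sigma(b)$ on $[0,b]$.*

*(b) Two managers with steady beliefs and the same $P$ have the same belief $F$. Moreover, there are constants $g>0$ and $g_0$ such that their marginal costs satisfy*
$$\tilde\ell_\sigma(y)=g\,\ell_\sigma(y)+g_0F(y)$$
*whenever $\sigma=P(s,t,q)$ and $y=s+t+q$ with $s,t,q>0$.*

Both constants are unavoidable. The first is the unit of cost, and the second moves a linear holding charge between $L_\sigma$ and $W$. Part (a) can also reveal that a manager's forecast changes. If the recovered $\eta_\sigma(s)$ depends on $\sigma$, then no manager in the class with a steady belief produces her orders. The proof is in Appendix A.

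For a newsvendor or a nonperishable product, the first-order condition involves only $\sigma$ and $y$, so any change of belief can be offset in $L_\sigma$. With $m=2$ the level does respond to the state, but the belief is still not identified (see Appendix B).

**Theorem 2 (Impossibility for Shelf Life Two).** *Let $m=2$, let a manager satisfy (A1)–(A4), and let $\tilde f$ be any positive, bounded, $C^1$ density on $[0,\infty)$. Some manager with steady belief $\tilde f$ satisfies (A1)–(A4) and places the same order for every state and type.*

*If the first manager is an optimizer (Section 2.2) with an exponentially distributed stockout cost, the second can be chosen to satisfy her own Bellman equation, for any outdating cost $\tilde\theta>0$ and discount factor $\tilde\beta\in(0,1)$.*

### 2.2 Optimizing Managers: Beliefs, Costs and Patience

An *optimizer* solves the classical problem of [14][15] with her own parameters and a random stockout cost.

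- Her belief $F$ is steady, with finite mean and a positive, bounded, $C^1$ density on $[0,\infty)$.
- She has holding cost $h>0$, outdating cost $\theta>0$ and discount factor $\beta\in(0,1)$.
- Her stockout cost $p_\sigma>0$ has finite mean and is $C^2$ in $\sigma$ with positive derivative. Its range $(\underline p,\bar p)$ and her other parameters satisfy

$$\bar p-\underline p\le\theta\qquad\text{or}\qquad\beta h<(1-\beta)\theta.\tag{4}$$
The first alternative allows any $h,\theta,\beta$ and any sufficiently small fluctuation of $p$. She uses
$$L_\sigma(y)=h\,\mathbb E(y-D)^++p_\sigma\mathbb E(D-y)^+$$
and $W=\beta V$, where $V$ is her optimal discounted cost:
$$V(x)=\int_0^1\min_{y\ge x_n}J^\sigma(x,y)\,d\sigma,\qquad J^\sigma=L_\sigma(y)+\theta\,\mathbb E(x_1-D)^++\beta\,\mathbb EV(x').\tag{5}$$
Her newsvendor levels are $b_\sigma=F^{-1}(p_\sigma/(h+p_\sigma))$, and her ceiling is $B=\sup_\sigma b_\sigma$.

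**Proposition 1.** *Every optimizer satisfies (A1)–(A3). She also satisfies (A4) if $(\underline p,\bar p)=(0,\infty)$.*

The next result does not need (A4).

**Theorem 3 (Full Diagnosis).** *Let $m\ge3$. Two optimizers with the same order distribution in every state have the same $B$, the same $F$ on $[0,B)$, the same $\beta$, the same $\theta/h$, and the same law of $p_\sigma/h$.*

This is all that orders below the ceiling can reveal, since neither the unit of cost nor the shape of $F$ above $B$ affects them. Optimism, stockout aversion, neglect of waste and impatience therefore cannot imitate one another in this class, alone or in combination. The proofs are in Appendices C and D.

## 3 Bias Detection from a Single Log

Suppose that the pairs of type and true demand are i.i.d. across periods, and that demand given the type has support $[0,\infty)$. The true demand law need not resemble the manager's belief. The system starts empty, and the log records states and orders.

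**Corollary 1.** *Draw a manager from a prior on a countable set of managers who have steady beliefs, satisfy (A1)–(A4), and almost surely empty the shelf infinitely often. The last property is automatic for optimizers.*

*If $m\ge3$, the Bayes classifier predicts any label that is a function of $F$ with accuracy tending to one as the log grows. If all the managers are optimizers, the label may also depend on $\beta$, $\theta/h$ and the law of $p_\sigma/h$.*

*If $m=2$, there is such a prior, on two managers with different beliefs, under which no classifier of the belief has accuracy above $1/2$.*

The proof is in Appendix E. The corollary gives a basis for training detectors on simulated managers, as in [1], whose experiment uses the shortest shelf life at which the positive result holds.

The results have four limits:

1. Formula (3) uses derivatives and boundary limits, so accurate estimation may need long logs.
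2. When the noise is small, Theorem 3 uses states that the manager may never reach unaided. An experimenter would have to assign them as initial stocks.
3. Managers who ignore stock ages, or who react directly to past demand, are outside the model.
4. We do not settle identification for an optimizer with no noise at all.

## References

[1] Y. Nu, M. Qi, K. Girotra, and E. Belavina. Human-centric perishable inventory management with AI-assistance. *NeurIPS Workshop MLxOR*, 2025.

[2] M.E. Schweitzer and G.P. Cachon. Decision bias in the newsvendor problem with a known demand distribution: Experimental evidence. *Management Science*, 46(3):404–420, 2000.

[3] T.-H. Ho, N. Lim, and T.H. Cui. Reference dependence in multilocation newsvendor models: A structural analysis. *Management Science*, 56(11):1891–1910, 2010.

[4] Y. Ren and R. Croson. Overconfidence in newsvendor orders: An experimental study. *Management Science*, 59(11):2502–2517, 2013.

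[5] M. Olivares, C. Terwiesch, and L. Cassorla. Structural estimation of the newsvendor model: An application to reserving operating room time. *Management Science*, 54(1):41–55, 2008.

[6] J. Rust. Structural estimation of Markov decision processes. In *Handbook of Econometrics*, volume 4. Elsevier, 1994.

[7] T. Magnac and D. Thesmar. Identifying dynamic discrete decision processes. *Econometrica*, 70(2):801–816, 2002.

[8] C.F. Manski. Measuring expectations. *Econometrica*, 72(5):1329–1376, 2004.

[9] P. Rawat and J. Rust. Dynamic discrete choice and inverse reinforcement learning: Inferring preferences and beliefs from human behavior. arXiv:2608.24362, 2026.

[10] Y. An, Y. Hu, and R. Xiao. Dynamic decisions under subjective expectations: A structural analysis. *Journal of Econometrics*, 222(1):645–675, 2021.

[11] S. Reddy, A.D. Dragan, and S. Levine. Where do you think you're going?: Inferring beliefs about dynamics from behavior. *NeurIPS*, 2018.

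[12] J.H. Abbring and Ø. Daljord. Identifying the discount factor in dynamic discrete choice models. *Quantitative Economics*, 11(2):471–501, 2020.

[13] R.L. Matzkin. Nonparametric estimation of nonadditive random functions. *Econometrica*, 71(5):1339–1375, 2003.

[14] S. Nahmias. Optimal ordering policies for perishable inventory–II. *Operations Research*, 23(4):735–749, 1975.

[15] B.E. Fries. Optimal ordering policy for a perishable commodity with fixed lifetime. *Operations Research*, 23(1):46–61, 1975.

[16] P. Zipkin. On the structure of lost-sales inventory models. *Operations Research*, 56(4):937–944, 2008.

[17] X. Chen, Z. Pang, and L. Pan. Coordinating inventory control and pricing strategies for perishable products. *Operations Research*, 62(2):284–300, 2014.

[18] C. Zhang, T. Ayer, and C.C. White III. 2-approximation algorithms for perishable inventory control when FIFO is an optimal issuing policy. arXiv:1605.01442, 2016.

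[19] J.L. Doob. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, pages 23–27. CNRS, 1949.

## A Proof for Theorem 1

Put $k=U_t$ and $c=U_q-U_t$. Both are positive for $t,q>0$ by (A3).

**Lemma 1.** *Assume $m\ge3$ and (A1)–(A3). Near any point with $s,t,q>0$ and $\sigma=P(s,t,q)\in(0,1)$, the function $P$ is $C^1$, and*
$$(P_s-P_t)\,\partial_\sigma\Gamma=F_\sigma(s)k(t,q),\tag{6}$$
$$k(t,q)M(s,t,q)=c(t,q)+\frac1{F_\sigma(s)}\int_0^tc(u,q)f_\sigma(s+t-u)\,du.\tag{7}$$

*Proof.* Let $a=s+t$. Splitting the expectation at demands $s$, $a$ and $y$ gives
$$\Gamma=\ell_\sigma(y)+F_\sigma(s)U(a-s,y-a)+\int_s^aU(a-v,y-a)f_\sigma(v)\,dv+\int_a^yU(0,y-v)f_\sigma(v)\,dv.$$
This is $C^1$ near the point; for the last integral, substitute $u=y-v$. In the coordinates $(s,a,y)$ the boundary terms cancel, leaving
$$\partial_s\Gamma=-F_\sigma(s)k(t,q),\qquad\partial_a\Gamma=-F_\sigma(s)c(t,q)-\int_0^tc(u,q)f_\sigma(a-u)\,du.$$
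In the coordinates $(s,t,q)$ these two directions are $\partial_s-\partial_t$ and $\partial_t-\partial_q$. By (A2), $\Gamma=0$ exactly when $\sigma=P$, and $\partial_\sigma\Gamma\neq0$ there. Implicit differentiation gives (6) and (7). $\square$

*Proof of (a).* Fix $q$ and let $r(s)=\eta_{P(s,0,q)}(s)$. By (A4), Lemma 1 applies for all $s,t>0$. It gives
$$M(s,t,q)=\frac{c(t,q)}{k(t,q)}+\frac{\int_0^tc(u,q)\,du}{k(t,q)}\;r_t(s),$$
where $r_t(s)$ is a weighted average of $f_\sigma(s+t-u)/F_\sigma(s)$ over $u\in[0,t]$, taken at $\sigma=P(s,t,q)$. By continuity, $r_t(s)\to r(s)$ as $t\downarrow0$. The two coefficients do not depend on $s$, and the second is positive. Hence, whenever $r(s_1)\ne r(1)$, the limit (2) exists and
$$\rho(s)=\frac{r(s)-r(1)}{r(s_1)-r(1)}.$$

As $u\downarrow0$, $P(u,0,q)\to P(0,0,q)\in(0,1)$. Since $f$ is continuous and positive at zero demand, $ur(u)\to1$. In particular $r(s_1)>r(1)$ for small $s_1$. The tail condition gives $\inf r=0$. These two normalizations yield (3).

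If type $\sigma$ orders $q>0$ in state $(s,\dots,s)$, then $\Gamma=0$ there, so $\sigma=P(s,0,q)$. Thus (3) gives $\eta_\sigma$ on $(0,b)$, and $F_\sigma(s)/F_\sigma(b)=\exp(-\int_s^b\eta_\sigma)$. $\square$

*Proof of (b).* For a steady belief, (3) gives $\eta$ on $(0,\infty)$, and $F(s)=\exp(-\int_s^\infty\eta)$.

Let $g=\tilde k/k>0$. Fix $q$ and omit it from the notation. By (7),
$$F(s)\big[\tilde c(t)-g(t)c(t)\big]+\int_0^t\big[\tilde c(u)-g(t)c(u)\big]f(s+t-u)\,du=0.$$
Letting $s\to\infty$ gives $\tilde c=gc$. Taking $s=1$ then gives $g(t)=\int g\,d\nu_t$, where $\nu_t$ is the probability measure on $(0,t)$ with density proportional to $c(u)f(1+t-u)$.

So $g$ is $C^1$ for $t>0$. On $[1,1+T]$ we have $|f'|\le Cf$ for some $C$, and differentiation gives
$$|g'(t)|\le C\int|g(u)-g(t)|\,\nu_t(du),\qquad0<t\le T.$$
The right side is at most $2Cg(t)$, so $g$ and $g'$ are bounded on $(0,T]$. It is also at most $C\int_0^t|g'|$, so $g'=0$ by Gronwall's inequality. Thus $g$ depends on $q$ only.

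By (6), $g=\partial_\sigma\tilde\ell/\partial_\sigma\ell$ is also a function of $(P,y)$ only. Since $P_s-P_t\ne0$, the triple $(P,y,q)$ is a local coordinate system. Hence $g$ is constant. It follows that $\tilde U=gU-g_0$ for a constant $g_0$, and
$$\tilde\Gamma-g\Gamma=\tilde\ell_\sigma(y)-g\ell_\sigma(y)-g_0F(y).$$
The left side vanishes at $\sigma=P$. $\square$

## B Proof for Theorem 2

*Proof.* The state $x$ is now a scalar, and $\Gamma_\sigma=\ell_\sigma(y)+G_\sigma(x,y)$ with
$$G_\sigma=F_\sigma(x)W'(y-x)+\int_x^yW'(y-u)f_\sigma(u)\,du,\qquad\partial_xG_\sigma=-F_\sigma(x)W''(y-x).$$
By (A2), $\partial_\sigma\Gamma<0$ at zeros with $0<x<y$. So $P$ is $C^1$ there, with $P_x<0$.

Take any $C^2$ function $\tilde W$ with $\tilde W''>0$, and form $\tilde G$ from $\tilde F$ and $\tilde W$. Given $(\sigma,y)$, let $\bar\sigma$ be the point of $[P(y,y),P(0,y)]$ nearest to $\sigma$. Let $X\in[0,y]$ be the unique solution of $P(X,y)=\bar\sigma$. For $\varepsilon>0$, define the continuous function
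$$\tilde\ell_\sigma(y)=-\tilde G(X,y)+\varepsilon(\bar\sigma-\sigma).$$
Then
$$\tilde\Gamma_\sigma(x,y)=\big[\tilde G(x,y)-\tilde G(X,y)\big]+\varepsilon(\bar\sigma-\sigma).$$
Both $\tilde G$ and $P$ strictly decrease in $x$, so the bracket has the sign of $P(x,y)-\bar\sigma$. Since $\bar\sigma$ lies between $P(x,y)$ and $\sigma$, the sum has the sign of $P(x,y)-\sigma$. The two managers therefore place the same orders.

At a zero with $0<x<y$, we have $\bar\sigma=\sigma$ locally, $X$ is $C^1$, and $\partial_\sigma\tilde\Gamma=-\tilde G_x/P_x\ne0$. So (A1)–(A4) hold.

Now let the first manager be an optimizer with exponential $p$. By Appendix C, her order $Q_\sigma(x)=Y_\sigma(x)-x$ has slope in $[-1,0]$, and near each $x$ it is $C^1$ for all but one $\sigma$. Also
$$\pi(x):=P(x,x)=\mathbb P\big(p\le hF(x)/(1-F(x))\big)$$
has a bounded, continuous, nonnegative derivative. Choose $\varepsilon$ with $\tilde\beta(\tilde\theta+\varepsilon)<\tilde\theta$, and consider the equation
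$$v(x)=\tilde F(x)\Big(\tilde\theta-\tilde\beta\int_0^1v(Q_\sigma(x))\,d\sigma\Big)+\frac\varepsilon2\pi(x)^2.$$
For small $\kappa>0$, the right side is a contraction on $C^1$ functions in the norm $\|v\|_\infty+\kappa\|v'\|_\infty$. It preserves the set $\{0\le v\le\tilde\theta+\varepsilon,\ v'\ge0\}$. Its fixed point has $v'>0$ because $\tilde f>0$.

Use $\tilde W=\tilde\beta\tilde V$ in the construction above, where $\tilde V(x)=\int_0^xv$. Define $\tilde J^\sigma$ as in (5), and choose the additive constant in $\tilde L_\sigma$ so that $\min_y\tilde J^\sigma(0,y)=0$. The envelope theorem gives
$$\frac d{dx}\min_{y\ge x}\tilde J^\sigma(x,y)=\tilde F(x)\big(\tilde\theta-\tilde\beta v(Q_\sigma(x))\big)+\varepsilon(\pi(x)-\sigma)^+.$$
The integral of this over $\sigma$ is $v(x)$, so $\tilde V$ satisfies the Bellman equation. $\square$

## C Proof for Proposition 1

Subscripts on $V$ and $J=J^\sigma$ denote partial derivatives. Call a quadratic form a *network form* if it equals
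$$\sum_{0\le i<j}w_{ij}(\xi_i-\xi_j)^2,\qquad\xi_0=0,\quad w_{ij}\ge0.$$
The norm of a quadratic form will be its largest absolute value over vectors whose coordinates, including $\xi_0=0$, lie in an interval of length one.

Let $S=\theta$ under the first alternative in (4), and $S=h+\theta$ otherwise. Then
$$\beta S<\theta,\qquad\ell_\sigma(y)+\theta F(y)\le S\quad(y<B).\tag{8}$$
Indeed $\ell_\sigma\le h$ always, and in the first case $\ell_\sigma(y)\le h(\bar p-p_\sigma)/(h+\bar p)\le\theta(1-F(B))$. Put $\Lambda=(h+\mathbb Ep+\theta)\|f\|_\infty/(1-\beta)$.

**Lemma 2.** *On $\{0\le x_1\le\dots\le x_n<B\}$, including its faces, $V$ is $C^2$ and:*

*(i) its Hessian is a network form of norm at most $\Lambda$;*

*(ii) $V_i=0$ where $x_i=0$;*

*(iii) $\sum_iV_i\le S$.*

*Proof.* **Step 1: the Bellman operator preserves these properties.** We restrict levels to $y<B$ for now. Suppose that $V$ has the properties. By (ii), the extension $\bar V(x)=V(x^+)$ to ordered vectors with negative entries is $C^1$ and piecewise $C^2$. Its Hessian is obtained by setting $\xi_i=0$ wherever $x_i<0$, so it is a network form. Each $\bar V_i$ is therefore nondecreasing along $\mathbf 1=(1,\dots,1)$, which gives $V_i\ge0$.

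Write $\hat x=(x_2,\dots,x_m)$, $z=\hat x-x_1\mathbf 1$ and $R=\theta-\beta\sum_iV_i$. By (8), $0<R\le\theta$. Differentiating $J$ in (5) gives
$$J_1=F(x_1)R(z),\qquad J_i=\beta\,\mathbb EV_{i-1}(x')+\mathbb I(i=m)\,\ell_\sigma(y)\quad(2\le i\le m),\tag{9}$$
$$\begin{aligned}J''[\xi]={}&\ell_\sigma'(y)\xi_m^2+f(x_1)R(z)\xi_1^2+\beta F(x_1)V''(z)[\hat\xi-\xi_1\mathbf 1]\\&+\beta\int_{x_1}^\infty\bar V''(\hat x-u\mathbf 1)[\hat\xi]\,f(u)\,du.\end{aligned}\tag{10}$$
This is a network form, continuous in $(x,y)$, of norm at most $(h+p_\sigma+\theta)\|f\|_\infty+\beta\Lambda$.

Since $J_{mm}>0$ and $J_m\ge\ell_\sigma$, the minimizer is unique and $Y_\sigma(x)\le\max\{x_n,b_\sigma\}$. The gradient of $\min_yJ$ is
$$(J_1,\dots,J_{n-1},J_n+J_m)\quad\text{at }y=Y_\sigma(x).\tag{11}$$
Since $J_m$ strictly decreases in $\sigma$, at each $x$ at most one type has $J_m(x,x_n)=0$. For every other type, one of two cases holds near $x$.

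- She does not order. The Hessian of $\min_yJ$ is (10) with $\xi_m=\xi_n$.
- She orders. The Hessian is (10) minimized over $\xi_m$. If $w_{ij}$ are the weights of (10) and $w=\sum_{i<m}w_{im}$, the minimizer is $\xi_m=\sum_{i<m}w_{im}\xi_i/w$. The new weights are $w_{ij}+w_{im}w_{jm}/w$, and $\partial Y_\sigma/\partial x_i=w_{im}/w\in[0,1]$.

Both operations produce network forms and decrease no weight $w_{ij}$ with $j\le n$. In both, $\xi_m$ lies in the range of the other coordinates, so both are 1-Lipschitz on network forms.

The gradient (11) is Lipschitz in $x$, with a constant that is integrable in $\sigma$. Dominated convergence now shows that the new function is $C^2$ and satisfies (i). Property (ii) follows from (9), (11) and the fact that every type orders at $x=0$. Property (iii) follows from
$$\sum_{i\le m}J_i=\ell_\sigma(y)+\theta F(x_1)+\beta\,\mathbb E\Big[\sum_iV_i(x');\,x_1<D<y\Big]\le\ell_\sigma(y)+\theta F(y)\le S.$$

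**Step 2: the restriction to $y<B$ loses nothing.** Let $V^N$ be the unrestricted $N$-period cost, with $V^0=0$. We claim by induction that $V^N$ is nondecreasing in every batch size $x_i-x_{i-1}$, where $x_0=0$, and has the properties of the lemma on $\{x_n<B\}$.

If so, $J$ increases in $y$ beyond $b_\sigma$, and Step 1 applies to $V^{N+1}$ on $\{x_n<B\}$. On $\{x_n\ge B\}$ no type orders. There $L_\sigma(x_n)$, today's outdating and tomorrow's batch sizes are all nondecreasing in today's batch sizes. This completes the induction.

**Step 3: the infinite horizon.** The $V^N$ increase in $N$, are bounded at $0$, and have uniformly bounded gradients and Hessians. So they converge locally uniformly together with their gradients. The limit solves (5), and it is the optimal cost because costs are nonnegative.

Let
$$\delta=\sup_x\ \limsup_{N,N'\to\infty,\ a,a'\to x}\big\|(V^N)''(a)-(V^{N'})''(a')\big\|\le2\Lambda.$$
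The first two terms of (10) converge. By the reverse Fatou lemma, the corresponding upper limit for $J''$ is at most $\beta\delta$. For all but one type, the minimizers converge and the same one of the two cases eventually holds. The Lipschitz property and a second use of the reverse Fatou lemma, over $\sigma$, give $\delta\le\beta\delta$. Hence $\delta=0$, and the Hessians converge locally uniformly. $\square$

*Proof of Proposition 1.* Lemma 2 gives (A1). Put $G=\beta\,\mathbb EV_n(x')$, which is nonnegative and nondecreasing in $y$, and put $A_\sigma=h+p_\sigma$. Then
$$\Gamma_\sigma=h+G-A_\sigma(1-F(y)).\tag{12}$$
So $P$ is the distribution function of $A_\sigma$ evaluated at $(h+G)/(1-F(y))$. This gives (A2), and it gives (A4) when $p_\sigma$ ranges over $(0,\infty)$.

For (A3), let $w_{ij}(x)$ now denote the weights of $V''(x)$, so that $w_{0i}=\sum_jV_{ij}$. We claim that
$$w_{0i}(x)>0\quad\text{if }i=1\text{ or }x_i>x_{i-1}.\tag{13}$$
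For $i=1$, use the second term of (10). For $i\ge2$, demands in $(x_{i-1},x_i)$ contribute $w_{0,i-1}(x')\xi_i^2$ to the last term. For these demands $x'_{i-1}>0=x'_{i-2}$, so (13) follows by induction on $i$. This proves (A3) for $m=2$. For $m\ge3$ it gives $k=\beta w_{0n}>0$ when $q>0$.

At $x=(t,\dots,t,t+q)$, (9) and (ii) give $J_i=0$ for $2\le i<n$. Hence
$$\sum_{i<n}V_i=F(t)\int_0^1R(z_\sigma)\,d\sigma,\qquad z_\sigma=(0,\dots,0,q,Y_\sigma-t).$$
Since $c=-\beta\sum_{i<n}V_{in}$, differentiating in $q$ gives
$$c(t,q)=\beta^2F(t)\int_0^1\Big[w_{0,n-1}(z_\sigma)+w_{0n}(z_\sigma)\frac{\partial Y_\sigma}{\partial x_n}\Big]d\sigma.$$
By (13) this is positive for $t,q>0$, which proves (A3). $\square$

We record two consequences for $m\ge3$. First, the last integral has a positive limit as $t\downarrow0$, by dominated convergence and (13). So for each $q>0$,
$$\frac{\int_0^tc(u,q)\,du}{c(t,q)}=\frac t2+o(t).\tag{14}$$
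Second, at $x=(t,\dots,t)$ we have $J_n=0$ and $J_m(x,t)=\ell_\sigma(t)$. So (11) gives
$$U(t,0)=\beta\int_0^1\ell_\tau(t)^+d\tau,\qquad k(b_\sigma,0)=\beta f(b_\sigma)\int_0^\sigma A_\tau\,d\tau.\tag{15}$$

## D Proof for Theorem 3

*Proof.* Tildes refer to the second optimizer. Rescale costs so that $h=\tilde h=1$. At $(s,0,0)$ we have $G=0$, so $b_\sigma$ is the unique solution of $P(b_\sigma,0,0)=\sigma$. The two optimizers therefore share $b_\sigma$ and $B$, and
$$1-F(b_\sigma)=1/A_\sigma,\qquad1-\tilde F(b_\sigma)=1/\tilde A_\sigma.\tag{16}$$
Let $\mathcal B$ be the open set of points with $s,t,q>0$, $y<B$ and $0<P<1$.

**Step 1: the beliefs agree up to two constants.** Fix $s\in(0,B)$. Take a type with $b_\sigma>s$, and let $q>0$ be her order in state $(s,\dots,s)$. Then $(s',t,q)\in\mathcal B$ for $s'$ near $s$ and small $t>0$. By (7) and (14),
$$\lim_{t\downarrow0}\frac2t\log\frac{M(s',t,q)}{M(s,t,q)}=\eta(s')-\eta(s).$$
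The left side depends only on $P$. So $\tilde\eta-\eta$ is locally constant, and for some $K>0$ and $\lambda\in\mathbb R$,
$$\tilde F(s)=Ke^{\lambda s}F(s)\quad\text{on }[0,B).$$

**Step 2: separating variables.** On $\mathcal B$, (6) and (12) give
$$-F(s)k(t,q)=A'(P)(1-F(y))(P_s-P_t),\tag{17}$$
where $A'$ is the derivative of $A_\sigma$ in $\sigma$. Define the $C^1$ functions
$$\alpha=\frac{\tilde A'}{A'},\qquad\zeta(y)=e^{-\lambda y}\,\frac{1-\tilde F(y)}{1-F(y)}.$$
Dividing the two versions of (17) gives
$$\alpha(P)\zeta(y)=g(t,q):=Ke^{-\lambda(t+q)}\frac{\tilde k(t,q)}{k(t,q)}\quad\text{on }\mathcal B.\tag{18}$$
The left side is $C^1$, so $g$ is too. Applying $\partial_s-\partial_t$ yields
$$\alpha'(P)\,\zeta(y)\,(P_s-P_t)=-g_t(t,q).$$

Fix $\sigma$. For small $t>0$ this type orders in state $(0,t,\dots,t)$, so $P(0,t,q)=\sigma$ for some $q>0$. By (17), $P_s-P_t$ is nonzero for small $s>0$ and tends to zero as $s\downarrow0$. The limit shows that $g_t(t,q)=0$. Then $\alpha'(P(s,t,q))=0$ for small $s>0$, and so $\alpha'(\sigma)=0$. Hence $\alpha$ is constant.

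Differentiating (18) in $s$ now gives $\zeta'(y)=0$ on $\mathcal B$. The point $(b_\sigma-2\epsilon,\epsilon,\epsilon)$ lies in $\mathcal B$ for small $\epsilon$. So $\zeta$ is constant on the interval $(\inf_\sigma b_\sigma,B)$, and (16) gives
$$\zeta e^{\lambda b_\sigma}=A_\sigma/\tilde A_\sigma.\tag{19}$$

**Step 3: beliefs, patience and stockout costs.** At the point $(0,b_\sigma,0)$, (15) gives $0\le G\le U(b_\sigma,0)\le\sigma$. So for small $\sigma$, the number $(1+G)/(1-F(b_\sigma))=(1+G)A_\sigma$ lies in the range of $A$. Therefore $(s,b_\sigma,q)\in\mathcal B$ for small $s,q>0$. Letting $q\downarrow0$ in (18) and using (19), we get
$$\frac{\tilde k(b_\sigma,0)}{k(b_\sigma,0)}=\frac{\alpha A_\sigma}{K\tilde A_\sigma}.$$
Differentiating (16) gives $\tilde f(b_\sigma)/f(b_\sigma)=\alpha(A_\sigma/\tilde A_\sigma)^2$. Combining these two identities with (15) gives, for all small $\sigma$,
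$$K\tilde\beta\;\frac{\int_0^\sigma\tilde A_\tau\,d\tau}{\tilde A_\sigma}=\beta\;\frac{\int_0^\sigma A_\tau\,d\tau}{A_\sigma}.$$

Both fractions are asymptotic to $\sigma$ as $\sigma\downarrow0$, so $K\tilde\beta=\beta$. The two integrals then have the same logarithmic derivative, so $\tilde A/A$ is constant for small $\sigma$. By (19), $\lambda=0$. Then $\zeta=(1-KF)/(1-F)$ is constant on an interval, which forces $K=1$. Thus $\tilde F=F$ on $[0,B)$ and $\tilde\beta=\beta$, and (16) gives $\tilde p_\sigma=p_\sigma$.

**Step 4: the outdating cost.** Suppose that $\tilde\theta\ne\theta$. Define the bounded vector field
$$\omega=\frac{\nabla V-\nabla\tilde V}{\theta-\tilde\theta}.$$
The optimizers share $Y_\sigma$, $\ell_\sigma$ and the law of $x'$. Subtracting their versions of (9) and (11), and taking expectations over both $\sigma$ and $D$, gives
$$\omega_1(x)=\mathbb E\Big[\mathbb I(D\le x_1)\Big(1-\beta\sum_j\omega_j(x')\Big)\Big],$$
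$$\omega_i(x)=\beta\,\mathbb E\big[\omega_{i-1}(x')+\mathbb I(i=n,\ Y_\sigma=x_n)\,\omega_n(x')\big],\qquad2\le i\le n.$$

Append the coordinate $\omega_0=-\sum_{j\ge1}\omega_j$. For each $(\sigma,D)$, the linear part of this system relabels and merges coordinates and multiplies them by $\beta$. The system is therefore a contraction in the norm $\sup_x\sum_{j=0}^n|\omega_j(x)|$. It preserves the closed set $\{\omega_1,\dots,\omega_n\ge0,\ \sum_{j\ge1}\omega_j\le1\}$, so its unique bounded solution lies in that set.

It follows that $\omega_1(x)\ge(1-\beta)F(x_1)$. By induction on $i$, $\omega_i(x)>0$ whenever $x_{i-1}=0<x_i$. At the empty state, for every $y\in(0,B)$, this gives
$$\frac{\Gamma_\sigma(0,y)-\tilde\Gamma_\sigma(0,y)}{\theta-\tilde\theta}=\beta\int_0^y\omega_n(0,\dots,0,y-u)f(u)\,du>0.$$
But both marginal costs vanish at $y=Y_\sigma(0)>0$. This contradiction proves that $\tilde\theta=\theta$. $\square$

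## E Proof for Corollary 1

*Proof.* An optimizer of type $\sigma$ orders at most $b_\sigma$. So $m$ consecutive types below $1/2$, with a last demand above $mb_{1/2}$, empty the shelf. Almost surely this occurs in infinitely many disjoint blocks of $m$ periods.

Now take any manager in the prior and any open ball of states. By (A4), she can reach the ball from the empty state with positive probability, through $n$ orders near prescribed positive batch sizes and $n$ small demands. Since she returns to the empty state infinitely often, she visits the ball infinitely often.

On these visits, the variables $\mathbb I(Y\le y)-P(x,y)$ are bounded martingale differences, so their average tends to zero. Using rational balls, rational $y$ and continuity of $P$, the infinite log determines $P$ almost surely.

For $m\ge3$, Theorems 1 and 3 show that $P$ determines the label. By martingale convergence, as in Doob's consistency argument [19], the posterior probability of the true label tends to one almost surely. Hence the Bayes accuracy tends to one.

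For $m=2$, give equal weight to an optimizer with exponential $p$ and to a manager from Theorem 2 with a different belief. Their logs have the same law. $\square$
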